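# A Direct Performance Analysis of Linear-Equality-Constrained Least-Squares Estimation

Claude

*Autonomous unpublished manuscript*

*Abstract*—We give a short proof of the results of Arablouei and Doğançay on the constrained least-squares (CLS) algorithm and its relaxation, rCLS. Centering the normal equations at their population solution expresses the estimation error through a single weighted sum of independent vectors. The bias, stability, mean-square deviation, and constraint mismatch of both algorithms follow from the mean and covariance of this sum. No update equation or variance relation is needed, and the previously required lower bound on the forgetting factor disappears. Separately, we bound the error caused by the customary replacement of the sample covariance matrix with its mean.

## I. INTRODUCTION

ADAPTIVE filters whose coefficients obey linear equalities are used in beamforming, multiuser detection, and system identification. Frost [2] gave a stochastic-gradient algorithm for this task, and Resende *et al.* [3] gave a fast implementation of the constrained least-squares (CLS) estimate. The method of weighting [4] replaces the constraints with a quadratic penalty and leads to the relaxed CLS (rCLS) algorithm [5].

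In [1], Arablouei and Doğançay determined the mean and mean-square performance of both algorithms. They derive one recursion for the deviation and another for the constraint mismatch. They turn the first into a variance relation, bound the spectral radius of its weighting matrix, and truncate it to reach the steady state. A related analysis of Frost's algorithm appears in [6]. We know of no shorter published derivation of the results of [1].

For unconstrained least squares, reading the error off the normal equations is a textbook device [7], and the steady-state factor $(1-\lambda)/(1+\lambda)$ is classical [8]. Centering a penalized estimate at the population solution of the *penalized* problem is familiar from ridge regression, notably from Hsu, Kakade, and Zhang [9]. Rigorous treatments of unconstrained exponential forgetting, based on inverse moments of the sample covariance matrix, include [10] and [11].

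In this paper, we apply this centering to the rCLS normal equations, which removes both recursions and the stability analysis. The proof ends in Section V and uses no result of [1]. Section VI is a supplement on which the proof does not depend. It shows that the conclusions are not artifacts of the way the covariance approximation is applied.

## II. ALGORITHMS

The data obey $y_n=x_n^\top h+v_n$ with $x_n,h\in\mathbb R^L$. The constraints are $C^\top w=f$, where $C\in\mathbb R^{L\times K}$ has rank $K<L$. For a forgetting factor $0<\lambda<1$, let

$$\Phi_n=\sum_{i=1}^n\lambda^{n-i}x_ix_i^\top,\qquad p_n=\sum_{i=1}^n\lambda^{n-i}y_ix_i .$$

Once $\Phi_n$ is invertible, the CLS estimate is

$$w_n=\Phi_n^{-1}p_n+\Phi_n^{-1}C(C^\top\Phi_n^{-1}C)^{-1}(f-C^\top\Phi_n^{-1}p_n), \tag{1}$$

and the rCLS estimate with weight $\mu>0$ solves

$$(\Phi_n+\mu CC^\top)w_n=p_n+\mu Cf. \tag{2}$$

We write $\varepsilon=1-\lambda$, $\kappa=\varepsilon\mu$, and $R_n=\varepsilon\Phi_n$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\preceq$ the semidefinite order.

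## III. PRE-ANALYSIS

### A. Assumptions

We work under the assumptions used in [1]:

*A1*: The inputs $x_n$ are independent zero-mean Gaussian vectors with positive-definite covariance $R$.

*A2*: The noise samples $v_n$ have mean zero and variance $\eta$, and are independent of each other and of the inputs.

*A3*: In the matrix that is inverted, $\Phi_n$ is replaced by its limiting mean $\varepsilon^{-1}R$.

Gaussianity enters [1] through Isserlis' theorem. Our proof uses it only in (12), so the results on the means hold without it.

### B. Performance Measures and Results

Let $H=C^\top R^{-1}C$, $r=C^\top h-f$, and $e=R^{-1}CH^{-1}r$. The optimal constrained filter is $g=h-e$, and $C^\top g=f$. The *deviation* and *mismatch* are

$$d_n=w_n-g,\qquad m_n=C^\top w_n-f=C^\top d_n .$$

Define

$$A=(R+\kappa CC^\top)^{-1},\qquad B=(I+\kappa H)^{-1},\qquad P=R^{-1}-R^{-1}CH^{-1}C^\top R^{-1},$$

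$$b=ARe,\qquad c=e-b,\qquad t=\operatorname{tr}\{A^2R\}.$$

We establish the following under *A1*–*A3*. All constants implied by $O(\cdot)$ depend only on $R$ and $C$.

*R1*: For rCLS, $E[d_n]\to b$ and $E[m_n]\to Br$.

*R2*: For rCLS and every $0<\lambda<1$, the mean-square deviation (MSD) $E\|d_n\|^2$ and the mean-square mismatch (MSM) $E\|m_n\|^2$ converge to finite limits $D$ and $M$.

*R3*: These limits agree, to a relative error $O(\varepsilon)$, with

$$D_0=\frac\varepsilon2\operatorname{tr}\{A^2[(e^\top Re+\eta)R+2Ree^\top R]\}+e^\top R[\lambda A-\varepsilon(tI+A^2R)]ARe, \tag{3}$$

$$M_0=\operatorname{tr}\Big\{B^2\Big[\frac{\varepsilon}{1+\lambda}\eta H+rr^\top\Big]\Big\}. \tag{4}$$

*R4*: The CLS algorithm is asymptotically unbiased, has zero mismatch, and is mean-square stable for every $0<\lambda<1$. Its steady-state MSD is $2/(1+\lambda)$ times

$$\frac\varepsilon2\operatorname{tr}\{P^2[(e^\top Re+\eta)R+2Ree^\top R]\}. \tag{5}$$

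Here *R1* is [1, (27), (35)], and (3)–(5) are [1, (34), (36), (44)]. The last three are also approximations in [1], where they result from discarding terms. We give their remainders exactly. Stability is obtained in [1] under the condition

$$\varepsilon\big(t\|R\|+\kappa^2\|ACC^\top\|^2+2\rho\{AR\}\big)<2, \tag{6}$$

where $\rho$ is the spectral radius, and under its limit as $\mu\to\infty$ for CLS. *R2* and *R4* contain these statements.

### C. Error Identity

By the definition of $b$, the vector $\bar w=g+b=h-c$ solves

$$(R+\kappa CC^\top)\bar w=Rh+\kappa Cf .$$

Multiplying (2) by $\varepsilon$ gives

$$(R_n+\kappa CC^\top)w_n=R_nh+\kappa Cf+\varepsilon\sum_{i=1}^n\lambda^{n-i}v_ix_i .$$

We subtract $(R_n+\kappa CC^\top)\bar w$ from both sides and set $A_n=(R_n+\kappa CC^\top)^{-1}$. This yields the exact identity

$$d_n=b+A_ns_n,\qquad s_n=(R_n-R)c+\varepsilon\sum_{i=1}^n\lambda^{n-i}v_ix_i . \tag{7}$$

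Since $(R+\kappa CC^\top)R^{-1}C=C(I+\kappa H)$, we also have

$$AC=R^{-1}CB,\qquad\text{hence}\qquad C^\top b=Br,\quad Rc=\kappa CC^\top b=\kappa CBr. \tag{8}$$

Assumption *A3* replaces $A_n$ by $A$. Therefore,

$$d_n=b+As_n,\qquad m_n=Br+BC^\top R^{-1}s_n. \tag{9}$$

### D. Moments

Because $\varepsilon\sum_{i=1}^n\lambda^{n-i}=1-\lambda^n$, we can write

$$s_n=\varepsilon\sum_{i=1}^n\lambda^{n-i}z_i-\lambda^nRc,\qquad z_i=(x_ix_i^\top-R)c+v_ix_i. \tag{10}$$

The $z_i$ are independent with mean zero and a common covariance $Z$. Summing a geometric series gives

$$E[s_n]=-\lambda^nRc,\qquad \operatorname{cov}[s_n]=\frac{\varepsilon(1-\lambda^{2n})}{1+\lambda}Z. \tag{11}$$

The Gaussian fourth-moment formula $E[(x_i^\top c)^2x_ix_i^\top]=(c^\top Rc)R+2Rcc^\top R$ of Isserlis [12] shows that

$$Z=\sigma^2R+Rcc^\top R,\qquad \sigma^2=\eta+c^\top Rc. \tag{12}$$

## IV. PERFORMANCE OF rCLS

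### A. Means and Mean-Square Stability

By (9) and (11), $E[d_n]\to b$ and $E[m_n]\to Br$. A mean square is the squared norm of the mean plus the trace of the covariance. Thus, for every $0<\lambda<1$, the MSD and MSM converge to

$$D=\|b\|^2+\frac{\varepsilon}{1+\lambda}\big(\sigma^2t+\|ARc\|^2\big), \tag{13}$$

$$M=\|Br\|^2+\frac{\varepsilon}{1+\lambda}\big(\sigma^2\operatorname{tr}\{B^2H\}+\|BC^\top c\|^2\big). \tag{14}$$

This proves *R1* and *R2*. It remains to compare these values with (3) and (4).

### B. Steady-State Mean-Square Deviation

In terms of $b$, (3) reads

$$D_0=\|b\|^2+\frac\varepsilon2(\eta+e^\top Re)t-\varepsilon t\,e^\top Rb-\varepsilon\,b^\top ARb .$$

Expanding (13) with $c=e-b$ and $ARc=b-ARb$ therefore gives

$$(1+\lambda)D=2D_0+\varepsilon\big(t\,b^\top Rb+\|ARb\|^2\big).$$

As $\|b\|^2\le D$, it follows that

$$0\le D-D_0\le\frac\varepsilon2\big(1+t\|R\|+\|AR\|^2\big)D. \tag{15}$$

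The factor in parentheses is bounded in terms of $R$ alone, because $0\preceq A\preceq R^{-1}$.

### C. Steady-State Mean-Square Mismatch

By (8), $BC^\top c=(I-B)Br$ and $c^\top Rc=\kappa^2(Br)^\top H(Br)$. Subtracting (4) from (14) gives

$$M-M_0=\frac{\varepsilon}{1+\lambda}\Big[(Br)^\top H(Br)\operatorname{tr}\{(\kappa B)^2H\}+\|(I-B)Br\|^2\Big].$$

Since $\kappa B=(\kappa^{-1}I+H)^{-1}$, the trace is at most $\operatorname{tr}\{H^{-1}\}$. Moreover, $0\preceq B\preceq I$ and $\|Br\|^2\le M_0$. Hence,

$$0\le M-M_0\le\varepsilon\big(1+\|H\|\operatorname{tr}\{H^{-1}\}\big)M_0. \tag{16}$$

This proves *R3*. In its mismatch analysis, [1] additionally replaces $x_ix_i^\top$ by $R$. Doing so in (10) gives $Z=\eta R$, and then $M=M_0$ exactly, with or without Gaussianity.

## V. PERFORMANCE OF CLS

From $A(R+\kappa CC^\top)=I$ and (8), as $\mu\to\infty$,

$$\kappa AC=R^{-1}C(\kappa B)\to R^{-1}CH^{-1},\qquad A=(I-\kappa ACC^\top)R^{-1}\to P .$$

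The same limits with $R_n$ in place of $R$ show that the rCLS estimate $\varepsilon A_np_n+\kappa A_nCf$ tends to (1). Thus, (7) holds for CLS with all coefficients replaced by their limits.

Now $PC=0$, which implies $PRe=0$ and $PRP=P$. Hence $b=0$ and $c=e$, and (9) becomes

$$d_n=Ps_n,\qquad m_n=0 .$$

By (11) and (12), $E[d_n]=0$ and, for every $0<\lambda<1$,

$$\lim_{n\to\infty}E\|d_n\|^2=\frac{1-\lambda}{1+\lambda}\,(\eta+e^\top Re)\operatorname{tr}\{P\}. \tag{17}$$

The same two identities reduce (5) to $\frac\varepsilon2(\eta+e^\top Re)\operatorname{tr}\{P\}$. This proves *R4* and completes the proof.

## VI. THE ROLE OF ASSUMPTION A3

In Subsections A and B, we drop *A3* and study the actual estimates (1) and (2) under *A1* and *A2*. In Subsection C, we apply *A3* at the point chosen in [1]. The CLS algorithm is included as $\mu=\infty$.

### A. Stability Without A3

Let $k=L+8$ and $n\ge k$. Counting backward from time $n$, split the inputs into $J=\lfloor n/k\rfloor$ blocks of length $k$. For $0\le j<J$, let $W_j$ be the sum of $x_ix_i^\top$ over block $j$, and let $\omega_j$ be its smallest eigenvalue.

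For this Wishart matrix, $(R^{-1})_{ll}/(W_j^{-1})_{ll}$ is chi-square with $k-L+1=9$ degrees of freedom [13, Sec. 3.2]. Its reciprocal therefore has a finite fourth moment. Since $\omega_j^{-1}\le\operatorname{tr}\{W_j^{-1}\}$, we get $E[\omega_j^{-4}]<\infty$.

The smallest eigenvalue of $R_n$ is at least $\sum_j\varepsilon\lambda^{(j+1)k}\omega_j$. These weights sum to at least $\lambda^k(1-\lambda^{Jk})/k$, so Jensen's inequality gives

$$E\|R_n^{-1}\|^4\le\Big[\frac{k}{\lambda^k(1-\lambda^{Jk})}\Big]^4E[\omega_0^{-4}]. \tag{18}$$

In addition, $\|A_n\|\le\|R_n^{-1}\|$, every moment of $\|R_n\|$ is bounded uniformly in $n$ and $\lambda$, and

$$E\big[\|s_n\|^2\mid x_1,\dots,x_n\big]\le\|R_n-R\|^2\|c\|^2+\varepsilon\eta\operatorname{tr}\{R_n\}. \tag{19}$$

By (7) and Hölder's inequality, the conditional MSD and MSM given the inputs are thus bounded in $L^{3/2}$ for $n\ge k$. In particular, they are uniformly integrable.

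Both are continuous functions of $R_n\succ0$ and $\sum_i\lambda^{2(n-i)}x_ix_i^\top$. Reversing the order of the inputs preserves the joint law of these two matrices and turns them into partial sums of almost surely convergent series with positive-definite sums. Consequently, the actual MSD and MSM converge for every $0<\lambda<1$. Condition (6) is therefore not necessary for the stability of either algorithm.

### B. Accuracy Without A3

The identity $A_n=A+A(R-R_n)A_n$, which persists as $\mu\to\infty$, turns (7) into

$$d_n=b+A(s_n+q_n),\qquad q_n=(R-R_n)A_ns_n .$$

Let $\lambda\ge1/2$ and let $n$ be large. For independent zero-mean scalars $\xi_i$, the Marcinkiewicz–Zygmund inequality [14] and Minkowski's inequality bound $\|\sum_i\xi_i\|_{L^8}^2$ by an absolute constant times $\sum_i\|\xi_i\|_{L^8}^2$. Applied entrywise, this gives $E\|R_n-R\|^8=O(\varepsilon^4)$. With (18), (19), and Hölder's inequality, we obtain

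$$E\|q_n\|^2\le E\Big[\|R_n^{-1}\|^2\big(\|R_n-R\|^4\|c\|^2+\varepsilon\eta\|R_n-R\|^2\operatorname{tr}\{R_n\}\big)\Big]=O(\varepsilon^2)\sigma^2 .$$

Let $F=A$ for the deviation and $F=C^\top A$ for the mismatch. By (11) and (12), the corresponding value $D$ or $M$ is at least $\varepsilon\sigma^2\|F\|^2/(2\|R^{-1}\|)$. On the other hand, $E\|Fq_n\|^2=O(\varepsilon^2)\sigma^2\|F\|^2$. By the triangle inequality, the actual steady-state MSD and MSM are

$$\big(1+O(\sqrt\varepsilon)\big)D\qquad\text{and}\qquad\big(1+O(\sqrt\varepsilon)\big)M,$$

uniformly in $\mu$. Likewise, the actual bias is within $O(\varepsilon)\sigma$ of $b$ for large $n$.

For CLS, the bias vanishes exactly. As in the generalized sidelobe canceler [15], let the columns of $N$ form a basis of the null space of $C^\top$. Then

$$d_n=N(N^\top\Phi_nN)^{-1}\sum_{i=1}^n\lambda^{n-i}N^\top x_i\,(x_i^\top e+v_i).$$

Since $N^\top Re=0$ and the inputs are Gaussian, the zero-mean factors $x_i^\top e+v_i$ are independent of all the vectors $N^\top x_j$. Hence $E[d_n]=0$ for all $n\ge k$.

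### C. The Recursive Model

In [1], *A3* is applied after differencing (2), which gives a model slightly different from (9):

$$d_n=[I-\varepsilon A(x_nx_n^\top+\kappa CC^\top)]d_{n-1}+\varepsilon A(x_nx_n^\top e+v_nx_n).$$

With $u_n=d_n-b$ and $\kappa ACC^\top=I-AR$, this becomes

$$u_n=\lambda u_{n-1}+\varepsilon A\big[(x_nx_n^\top-R)(c-u_{n-1})+v_nx_n\big].$$

The bracket is $z_n$ with $c-u_{n-1}$ in place of $c$. Hence $E[u_n]\to0$, and by (12) the matrix $U_n=E[u_nu_n^\top]$ satisfies $U_n=\mathcal L(U_{n-1})+\varepsilon^2AZA+o(1)$, where

$$\mathcal L(U)=\lambda^2U+\varepsilon^2A\big(\operatorname{tr}\{RU\}R+RUR\big)A .$$

The map $\mathcal L$ preserves positive semidefiniteness. Since $0\preceq A\preceq R^{-1}$, it multiplies $\operatorname{tr}\{RU\}$, for $U\succeq0$, by at most $\gamma=\lambda^2+\varepsilon^2(t\|R\|+1)$. We have $\gamma<1$ exactly when $\varepsilon(t\|R\|+2)<2$. This follows from (6), because $ARN=N$ gives $\rho\{AR\}\ge1$. Thus, under (6), $U_n$ converges to the solution of

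$$U=\frac{\varepsilon}{1+\lambda}A\big(Z+\operatorname{tr}\{RU\}R+RUR\big)A .$$

As $\varepsilon\to0$, we have $\operatorname{tr}\{RU\}\le\varepsilon^2\operatorname{tr}\{RAZA\}/(1-\gamma)=O(\varepsilon)\sigma^2$. Also, $RUR\preceq\operatorname{tr}\{RU\}R$ and $\sigma^2R\preceq Z$. The terms added to $Z$ therefore lie between $0$ and $O(\varepsilon)Z$. So the recursive model has the same limiting means, is stable under (6), and satisfies (3)–(5) to a relative error $O(\varepsilon)$.

## VII. CONCLUSION

We have obtained the known performance results for the CLS and rCLS algorithms from one centered error identity and the first two moments of a sum of independent vectors. The same calculation covers the deviation and the mismatch, and it supplies the remainders in the published formulas. For independent Gaussian inputs, the actual algorithms are mean-square stable for every forgetting factor in $(0,1)$, and the formulas become exact as that factor tends to one, uniformly in the weight.

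## REFERENCES

[1] R. Arablouei and K. Doğançay, "Performance analysis of linear-equality-constrained least-squares estimation," arXiv:1408.6721, 2014.

[2] O. L. Frost III, "An algorithm for linearly constrained adaptive array processing," *Proc. IEEE*, vol. 60, pp. 926–935, 1972.

[3] L. S. Resende, J. M. T. Romano, and M. G. Bellanger, "A fast least-squares algorithm for linearly constrained adaptive filtering," *IEEE Trans. Signal Process.*, vol. 44, pp. 1168–1174, 1996.

[4] C. Van Loan, "On the method of weighting for equality-constrained least-squares problems," *SIAM J. Numer. Anal.*, vol. 22, pp. 851–864, 1985.

[5] R. Arablouei and K. Doğançay, "Reduced-complexity constrained recursive least-squares adaptive filtering algorithm," *IEEE Trans. Signal Process.*, vol. 60, pp. 6687–6692, 2012.

[6] R. Arablouei, K. Doğançay, and S. Werner, "On the mean-square performance of the constrained LMS algorithm," *Signal Process.*, vol. 117, pp. 192–197, 2015.

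[7] S. Haykin, *Adaptive Filter Theory*, 4th ed., Prentice-Hall, 2002.

[8] E. Eleftheriou and D. D. Falconer, "Tracking properties and steady-state performance of RLS adaptive filter algorithms," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 34, 1986.

[9] D. Hsu, S. M. Kakade, and T. Zhang, "Random design analysis of ridge regression," arXiv:1106.2363, 2011.

[10] M. Niedźwiecki and L. Guo, "Nonasymptotic results for finite-memory WLS filters," *IEEE Trans. Autom. Control*, vol. 36, 1991.

[11] L. Guo, L. Ljung, and P. Priouret, "Performance analysis of the forgetting factor RLS algorithm," *Int. J. Adapt. Control Signal Process.*, vol. 7, 1993.

[12] L. Isserlis, "On a formula for the product-moment coefficient of any order of a normal frequency distribution in any number of variables," *Biometrika*, vol. 12, pp. 134–139, 1918.

[13] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*, Wiley, 1982.

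[14] Y. S. Chow and H. Teicher, *Probability Theory: Independence, Interchangeability, Martingales*, 3rd ed., Springer, 1997.

[15] L. J. Griffiths and C. W. Jim, "An alternative approach to linearly constrained adaptive beamforming," *IEEE Trans. Antennas Propag.*, vol. 30, pp. 27–34, 1982.
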